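\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CR}{\mathbb{C}\setminus\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf Limit Laws of the Largest Eigenvalue for Noncentral Sample Covariance Matrices with Correlated Gaussian Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract:} Let $X$ be a $p\times n$ real Gaussian matrix such that the covariance matrix of its $pn$ entries has eigenvalues bounded away from zero and infinity. No decay or product structure is imposed on the correlations, and the mean may have any rank. We find the asymptotic distribution of the largest eigenvalue of $W=XX^T/n$, provided that the solution of the associated Dyson equation at the spectral edge tends to zero in norm. This condition excludes strong outliers but allows critical ones. After centering and scaling, the distribution depends on the model only through an explicit sequence $a_1\ge a_2\ge\cdots$ with $\sum a_j^3=1$. It is asymptotically normal if and only if $a_1\to1$, and it converges to the Tracy--Widom law if $a_1\to0$. For i.i.d.\ Gaussian noise we obtain the same description for every mean matrix and every aspect ratio.\par}

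\section{Introduction}

Suppose that $X=(X_{ij})$ is a $p\times n$ matrix with real, jointly normal entries. Write $M=\E X$, let $\Sigma$ be the $pn\times pn$ covariance matrix of the entries, and put $W=XX^T/n$. Throughout, $n\to\infty$ and $p,M,\Sigma$ may depend on $n$. We assume that, for a fixed constant $K$,
\begin{equation}\label{cond}
K^{-1}I\le\Sigma\le KI .
\end{equation}
We write $\lambda_1$ for the largest eigenvalue, $s_1$ for the largest singular value, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the Schatten or $\ell^k$ norm. A GOE matrix $G$ is normalized by $\E G_{ij}G_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$.

For $M=0$ and $\Sigma=I$, Johnstone \cite{J} showed that $\lambda_1(W)$ follows the Tracy--Widom law $TW_1$ of \cite{TW}. If the entries are i.i.d.\ with a positive mean, then $\lambda_1(W)$ is asymptotically normal. This is due to Silverstein \cite{S}, after F\"uredi and Koml\'os \cite{FK}. Cheng and Song \cite{CS} proved it for Gaussian entries by the von Mises iteration, and noted that such a mean lies outside the bounded signals of \cite{LV}. Between these extremes, outliers created by means of finite rank are treated in \cite{BN,BS}, and the critical window of spiked models in \cite{BBP,BV}. For means of large rank, the Tracy--Widom law is known at regular edges \cite{ZP,DY,HHB}. The spiked transition for inhomogeneous matrices is studied in \cite{GHLZ}.

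Less is known when the entries have general correlations. For Hermitian matrices, the Tracy--Widom law has been proved at regular edges under decay or summability assumptions on the correlations \cite{AC,AEKS}. Under \eqref{cond} alone, with $p\le n$, the inequalities of \cite{BBH,BCSH} place $s_1(X)$ within $O(n^{1/4}\log^{3/4}n)$ of the norm of a free model. The Tracy--Widom scale for $p\asymp n$ is $n^{-1/6}$.

In this paper we ask which means and covariances make $\lambda_1(W)$ asymptotically normal, and what the limit is otherwise. Let $N=p+n$. For a $p\times n$ matrix $B$ put $\widehat B=\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$. Set $\Xi=\widehat X-\widehat M$, and define $\cS[A]=\E\,\Xi A\Xi$ for $N\times N$ matrices $A$. By Lemma~\ref{par}, there are a unique number $s_*$ and unique positive definite matrices $Q,D$ with
\begin{equation}\label{dyson}
Q^{-1}+\widehat M+\cS[Q]=s_*I,\qquad D=\cS[QDQ],\qquad \tr QDQ=1 .
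\end{equation}
By Lehner's formula \cite{L}, $s_*$ is the norm of the free model. Define
\[
\kappa=\big(\tr (QD)^3\big)^{1/3},\qquad a=(a_1\ge\dots\ge a_N)=\text{the eigenvalues of }QD/\kappa .
\]

We next describe the limit laws. Let $\cP$ be the set of sequences $a_1\ge a_2\ge\dots\ge0$ with $\sum a_j^3\le1$. It is compact under coordinatewise convergence. The set $\cP_0$ of finitely supported sequences with $\sum a_j^3=1$ is dense in $\cP$. For a finite vector $x$ with positive coordinates (zeros are discarded), put
\begin{equation}\label{Hx}
H(x)=\sqrt T\,G-T\diag(1/x_j)-SI,\qquad S=\sum_jx_j,\quad T=\sum_jx_j^2 .
\end{equation}
For $x\in\cP_0$ let $F_x$ be the law of $\lambda_1(H(x))$. Lemma~\ref{limit} extends $x\mapsto F_x$ continuously to $\cP$. Clearly $F_{(1,0,\dots)}$ is the normal law with mean $-2$ and variance $2$. For $m$ equal coordinates, $H(x)=m^{1/6}(G-2\sqrt m)$, so $F_0=TW_1$. A finitely supported $a$ with $\sum a_j^3<1$ corresponds to a critically spiked GOE matrix as in \cite{BV}. For complex analogues with infinitely many parameters, see \cite{D}. The main result is the following.

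\begin{theorem}\label{main}
Assume \eqref{cond} and $\|Q\|\to0$. Then the L\'evy distance between $F_a$ and the law of
\[
\xi_n=\frac{n\lambda_1(W)-s_*^2}{2s_*\kappa}
\]
tends to zero. In particular, $\xi_n$ converges in law to $TW_1$ if $a_1\to0$. Moreover, $\lambda_1(W)$ is asymptotically normal, under some centering and scaling, if and only if $a_1\to1$.
\end{theorem}

The condition $\|Q\|\to0$ makes the fluctuation scale $\kappa$ of $s_1(X)$ smaller than the standard deviation of one entry. No rate is required. For white noise with $p\asymp n$, the norm $\|Q\|$ has order $n^{-1/2}$ when $M=0$ and order $n^{-1/6}$ in the critical window. Strong outliers behave differently: if $M$ has two equal and very large singular values, the limit involves the individual covariances of a $2\times2$ block of the noise.

In two cases the parameters can be computed from the simpler map
\[
\cS_0[A]=\diag\big((\tr A_{22})I_p,\ (\tr A_{11})I_n\big),
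\]
where $A_{11},A_{22}$ are the diagonal blocks of $A$. Then \eqref{dyson} reduces to scalar equations.

\begin{theorem}\label{white}
Define $s_*,Q,D,\kappa,a$ with $\sigma^2\cS_0$ in place of $\cS$. All conclusions of Theorem~\ref{main} hold in each of the following cases.
\begin{itemize}
\item[(i)] $\Sigma=\sigma^2I$, with no condition on $p$, $M$ or $Q$.
\item[(ii)] Condition \eqref{cond} holds and the noise $\overline X=X-M$ satisfies $\E\overline X\,\overline X^T=n\sigma^2I$ and $\E\overline X^T\overline X=p\sigma^2I$. In addition $p\to\infty$, the rank of $M$ is bounded, and $\|M\|\le(1+o(1))\sigma(pn)^{1/4}$.
\end{itemize}
\end{theorem}

For $M=0$ in (ii) we have $Q=\sigma^{-1}\diag(p^{-1/2}I_p,n^{-1/2}I_n)$ and $D=\sigma^2I/2$. Hence
\[
\frac{n\lambda_1(W)/\sigma^2-(\sqrt p+\sqrt n)^2}{(\sqrt p+\sqrt n)(p^{-1/2}+n^{-1/2})^{1/3}}\ \longrightarrow\ TW_1\quad\text{in law}.
\]
Thus Johnstone's theorem holds unchanged for every isotropic Gaussian noise satisfying \eqref{cond}. To our knowledge, even this special case is new. By (ii), the correlations remain invisible throughout the critical window. If in (i) all entries of $M$ equal $\mu>0$ and $p/n\to c\in(0,\infty)$, then $a_1\to1$ and $\kappa\to\sigma/\sqrt2$, and we recover the normal limit with variance $4c\mu^2\sigma^2$ of \cite{S,CS}.

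The proof writes $X=X'+\Gamma$, where $\Gamma$ is white noise of fixed variance, and treats $X'$ as a mean. Gaussian components have long been used in this way \cite{Jo,LY}. Since $X'$ need not have a regular spectrum, we need a limit theorem that is uniform over all means. We first prove one for \eqref{Hx}, using characteristics (compare \cite{AH}) and a continuous comparison (compare \cite{LS}), and then transfer it to rectangular matrices. The comparisons use compactly supported functions of the Stieltjes transform, so no local law is needed. It remains to compute the parameters of $X'$ with an error $o(\kappa)$. Here we follow the scheme of \cite{HT,BBH}, with a dimension-free bound on the crossing term. Removing $\Gamma$ is what makes the Dyson equation of $X'$ uniformly stable.

\section{Preliminary results}

Multiplying $X$ by $t>0$ multiplies $s_*$ and $\kappa$ by $t$, divides $Q$ by $t$, and does not change $a$. After changing $K$, we therefore assume $I\le\Sigma\le KI$, and $\Sigma=I$ in Theorem~\ref{white}(i). Then $X=X'+\Gamma$ in law, where $\Gamma$ has i.i.d.\ standard normal entries and $X'$ is an independent Gaussian matrix with mean $M$. Put
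\[
\Xi'=\widehat{X'}-\widehat M,\quad \cS'[A]=\E\,\Xi'A\Xi',\quad J=\diag(I_p,-I_n),\quad \cT[A]=\tfrac12(A-JAJ).
\]
On symmetric matrices, $\cS=\cS'+\cS_0+\cT$. Every $\widehat B$ anticommutes with $J$. For complex $A$,
\begin{equation}\label{Sbound}
\E|\tr\Xi A|^2\le2K\|A\|_2^2,\qquad \|\cS[A]\|\le2K\|A\|_1 .
\end{equation}
The second bound follows from the first by decomposing $A$ into matrices of rank one. Both also hold for $\Xi'$ and $\cS'$. We write $\cS^\sharp$ for the map used in \eqref{dyson}, which is either $\cS$ or $\sigma^2\cS_0$ with $1\le\sigma^2\le K$. From now on, $c$ and $C$ denote positive constants that do not depend on the dimensions.

\begin{lemma}\label{par}
For $N\ge3$, the system \eqref{dyson} has a unique solution. Put $\rho=QDQ$, $\omega=s_*-\frac12\tr Q$ and $b=(n-p)/(2s_*)$. Then
\begin{equation}\label{ident}
\cS_0[\rho]=\tfrac12I,\qquad s_*I-\cS_0[Q]=\omega I-bJ .
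\end{equation}
Under the assumptions of either theorem and for large $n$, we have $\frac14I\le D\le2KI$, $\|Q\|_2\asymp1$, $\|Q\|_3\asymp\kappa$, and
\begin{equation}\label{sizes}
c\sqrt N\le\omega\le s_*\le C\omega,\qquad c/s_*\le\kappa^3\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda(Q)=Q^{-1}+\widehat M+\cS^\sharp[Q]$. The convex function $\lambda_1(\Lambda(Q))$ blows up at the boundary of the positive definite cone and at infinity. Let $s_*$ be its minimum and $Q$ a minimizer. Since $\tr\Lambda(Q)>0$, we have $s_*>0$. The first order condition gives $\rho\ge0$ such that $\tr\rho=1$, $\Lambda(Q)\rho=s_*\rho$, and $Q$ is a critical point of $\tr\rho\Lambda(\cdot)$. The last property reads $\rho=QDQ$ with $D=\cS^\sharp[\rho]$.

We have $\Lambda(e^{tJ}Qe^{tJ})=e^{-tJ}\Lambda(Q)e^{-tJ}$. Pairing with $\rho$ and differentiating at $t=0$ gives $\tr J\rho=0$, that is, $\cS_0[\rho]=I/2$. It follows that
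\[
\tfrac12(I-J\rho J)\le D\le2KI .
\]
So $D$, and hence $\rho$, has rank at least $N-1\ge2$. Then $\|\rho\|<1$, so $D>0$, $\rho>0$ and $\Lambda(Q)=s_*I$. For any solution, $Q$ is the unique minimizer of the strictly convex function $\tr\rho\Lambda(\cdot)$, which shows that $s_*$ and $Q$ are unique. Two different choices of $\rho$ would have a nonzero, singular, positive semidefinite linear combination, and we have just excluded this.

Multiply $\Lambda(Q)=s_*I$ by $JQ$ and take the trace. The terms containing $\widehat M$ and $\cS$ vanish because $\widehat MJ$ and $\Xi J$ are antisymmetric, and the term containing $\cS_0$ vanishes by inspection. Thus $\tr JQ=-2b$, which completes \eqref{ident}.

In Theorem~\ref{main} we have $\|\rho\|\le2K\|Q\|^2\to0$, and in Theorem~\ref{white} we have $D=\sigma^2I/2$. So $D\ge I/4$, and the estimates for $\|Q\|_2$ and $\|Q\|_3$ follow. The diagonal blocks of $Q^{-1}$ are at most $\omega-b$ and $\omega+b$. Hence these two numbers are positive, and $p(\omega-b)^{-2}+n(\omega+b)^{-2}\le\tr Q^2\le C$. This gives $\omega\ge c\sqrt N$, while $s_*-\omega=\frac12\tr Q\le C\sqrt N$. Finally, $Q^{-1}\le Q^{-1}+JQ^{-1}J\le2s_*I$, so $\tr Q^3\ge\tr Q^2/(2s_*)$.
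\end{proof}

We turn to the matrices \eqref{Hx}. For a symmetric matrix $A$ and $T>0$, let
\begin{equation}\label{edge}
e(A,T)=\min_{w>\lambda_1(A)}\big(w+T\tr(w-A)^{-1}\big).
\end{equation}
Let $x$ be the spectrum of $T(w-A)^{-1}$ at the minimizer. Then $\sum x_j^2=T$, and the spectrum of $A+\sqrt TG$ has the same law as that of $e(A,T)+H(x)$. Also $H(tx)=tH(x)$. For $x\in\cP_0$ we have $x_j\le1\le T$, and we put
\[
u_x(z)=\frac{z+S}{T}-\tr(z-H(x))^{-1}.
\]

\begin{lemma}\label{tight}
The variables $\lambda_1(H(x))$ and $u_x(\ii)$ are tight, uniformly over $x\in\cP_0$.
\end{lemma}

\begin{proof}
Let $G_t$ be the matrix Brownian motion for which $G_1$ is a GOE matrix. Put $H_t=G_t-T\diag(1/x_j)-SI$ and identify $H(x)$ with $H_T$. Fix $\zeta\ge1$ and set
\[
\pi_k=\pi_k(\zeta)=\sum_j\Big(\frac{x_j}{1+\zeta x_j}\Big)^k,\qquad \eta=T-\pi_2=2\int_0^\zeta\pi_3(s)\,ds .
\]
Since $x_j\le1$ and $\pi_3$ is decreasing,
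\begin{equation}\label{pi}
(1+\zeta)^{-3}\le\pi_3\le1,\quad (1+\zeta)^{-2}T\le\pi_2\le T,\quad \max(3/4,\,2\zeta\pi_3)\le\eta\le2\zeta .
\end{equation}
Let $z_0=T\zeta-S$ and $dz_t=m_1dt$, where $R=(z_t-H_t)^{-1}$ and $m_k=\tr R^k$. Initially $R>0$ and $m_k=\pi_k/T^k$. It\^o's formula gives $dR=R\,dG\,R+R^3dt$, and therefore
\begin{align*}
dm_1&=m_3\,dt+\tr(R^2dG),\\
dm_2&=(m_2^2+3m_4)\,dt+2\tr(R^3dG),\\
dm_3&=(3m_2m_3+6m_5)\,dt+3\tr(R^4dG).
\end{align*}
Put $y=1/m_2$ and $q=m_3^{1/3}/m_2$. Then $\|R\|\le q/y$, and $m_k\le(q/y)^k$ for $k\ge3$. The terms $m_2^2$ and $3m_2m_3$ cancel in $d\log q$. So the drift and the quadratic variation of $\log q$ have rates $O(\|R\|^2)=O(q^2/y^2)$. For $y+t$ the corresponding rates are $O(q^4/y^2)$ and $O(q^6/y^2)$.

Let $\bar y_t=y_0-t$. Then $1/\bar y_T=1/\eta-1/T$ and $q_0=T\pi_3^{1/3}/\pi_2$. By \eqref{pi}, both $\bar y_T$ and $q_0$ are bounded above and below in terms of $\zeta$ only. Moreover,
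\[
\varepsilon:=\int_0^T\frac{q_0^2}{\bar y_t^2}\,dt=\frac{\pi_3^{2/3}}{\eta}\le\zeta^{-2/3},\qquad
\frac{q_0^2}{\bar y_T}=\pi_3^{2/3}\Big(\frac1{\pi_2}+\frac1\eta\Big)\le2 .
\]
Let $\tau$ be the first time at which $|\log(q/q_0)|=1$ or $|y-\bar y_t|=\bar y_T/2$. Up to time $\tau\wedge T$ the matrix $R$ stays bounded and positive, and $y\asymp\bar y_t$. The stopped processes $\log q$ and $(y+t)/\bar y_T$ have total drift and quadratic variation $O(\varepsilon)$, with absolute constants. Doob's inequality gives $\PP(\tau\le T)\le C\zeta^{-2/3}$. Since $1/\|R\|\le m_2/m_3=y^2/q^3$, on $\{\tau>T\}$ we have, for $0\le s\le T$,
\begin{equation}\label{good}
m_2(T-s)\le2\Big(\frac1\eta-\frac1T\Big),\qquad 0<z_{T-s}-\lambda_1(H_{T-s})\le C(\zeta)(1+s)^2 .
\end{equation}

Let $I_0=\int_0^{\tau\wedge T}dm_1$ and $I_1=\int_0^{\tau\wedge T}(T-t)\,dm_1$. Their second moments are at most $C(\zeta)$, because $T-t\le\bar y_t$ and $m_k\le C(\zeta)\bar y_t^{-k}$ for $k=3,4$. On $\{\tau>T\}$,
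\[
z_T=\sum_j\frac{\zeta^2x_j^3}{1+\zeta x_j}+I_1,\qquad u_x(z_T)=\zeta+\frac{I_1}T-I_0 .
\]
With $d=|z_T-\ii|$, the resolvent identity gives $|u_x(\ii)-u_x(z_T)|\le d+d(1+d)m_2(T)$. Together with \eqref{good}, this proves the lemma when $\zeta$ is taken large.
\end{proof}

Let $\mathcal N$ be the space of analytic functions on the upper half plane with nonnegative imaginary part, under locally uniform convergence. We extend these functions by $u(\bar z)=\overline{u(z)}$. The sets $\{|u(\ii)|\le L\}$ are compact in $\mathcal N$. A \emph{test function} is a function
\[
\Phi(u)=\varphi(u(z_1),\dots,u(z_r)),\qquad z_1=\ii,
\]
where $\varphi$ is smooth on $\mathbb C^r=\mathbb R^{2r}$ and vanishes when its first argument has modulus greater than some $L$. We write $\Phi_k$ and $\Phi_{kl}$ for the Wirtinger derivatives, with indices running over the points $z_k$ and their conjugates.

A family of test functions is \emph{bounded} if $r$ and $L$ are bounded, the points stay in a compact subset of $\CR$, and $\varphi$ stays in a bounded subset of $C^\infty$. Bounded families remain bounded under $\Phi\mapsto\Phi_k$ and under $\Phi\mapsto u(z)\Phi$, for $z$ in a compact subset of $\CR$. Divided differences are written $f[z_1,\dots,z_k]$. We use three elementary facts.
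\begin{itemize}
\item[(F1)] By Cauchy's formula, divided differences of an analytic function at points of a compact subset of $\CR$ are bounded averages of its values on a larger such set.
\item[(F2)] If $\E\Phi(u_m)\to\E\Phi(u)$ for all test functions, then $u_m\to u$ in law in $\mathcal N$.
\item[(F3)] Suppose that $u_m(z)=\alpha_m+\beta_mz-\tr(z-H_m)^{-1}$, with real $\alpha_m,\beta_m$, converges in law to $u$ in $\mathcal N$, and that $\lambda_1(H_m)$ is bounded above in probability. Then $\lambda_1(H_m)$ converges in law to the largest pole of $u$, taken to be $-\infty$ if there is none. This holds because convergence in $\mathcal N$ implies vague convergence of the representing measures, and these are integer valued.
\end{itemize}

\begin{lemma}\label{limit}
Let $x^{(m)}\in\cP_0$ converge to $a\in\cP$. Then $u_{x^{(m)}}$ converges in law to a random element $u_a$ of $\mathcal N$ whose law depends only on $a$. The largest pole of $u_a$ is finite a.s., and its law $F_a$ is the weak limit of $F_{x^{(m)}}$. The map $a\mapsto F_a$ is continuous on $\cP$.
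\end{lemma}

\begin{proof}
Fix a test function $\Phi$ and put $\Psi(x)=\E\Phi(u_x)$, where $u_x$ is given by the same formula for every positive vector $x$. We claim that if $\|x\|_3=1$ and $Tx_j\le18$, then
\begin{equation}\label{lind}
\partial_{x_j}\Psi(x)=x_j^2\,\Theta(x)+O(x_j^3),
\end{equation}
where $\Theta$ does not depend on $j$ and the constant depends only on $\Phi$.

Let $R(z)=(z-H(x))^{-1}$, $u=u_x$ and $r(z)=TR_{jj}(z)/x_j$. Apply Gaussian integration by parts to the identity $(z+S+T/x_j)R_{jj}-\sqrt T(GR)_{jj}=1$. For any test function $F$, this gives
\begin{equation}\label{stein}
\E\,r(z)F=\E F-x_j\,\E\Big[\big(u(z)r(z)+r'(z)\big)F+2\sum_lr[z,z_l,z_l]F_l\Big].
\end{equation}
By (F1), the last expectation is a bounded average of terms of the same form as the left side. We iterate six times and use the trivial bound $|r|\le CT/x_j\le Cx_j^{-2}$ in the remainder. The result is
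\begin{equation}\label{expand}
\E\,r(z)F=\E F-x_j\E\,u(z)F+x_j^2\ell_2(z,F)-x_j^3\ell_3(z,F)+O(x_j^4),
\end{equation}
where $\ell_3$ does not depend on $j$ and
\[
\ell_2(z,F)=\E\Big[\big(u(z)^2+u'(z)\big)F+2\sum_lu[z,z_l,z_l]F_l\Big].
\]
Regard $S$, $T$ and the numbers $1/x_j$ as separate parameters. The chain rule gives
\begin{equation}\label{chain}
\partial_{x_j}\Psi=x_j^{-1}\sum_k\E\,r'(z_k)\Phi_k+\sum_k\E\,u'(z_k)\Phi_k+2x_j\,\partial_T\Psi .
\end{equation}
We have
\[
\partial_Tu=-\frac uT-\frac{z+S}T\tr R^2+\frac{\tr R^2G}{2\sqrt T}.
\]
Integrate the last term by parts, and use $u'=1/T+\tr R^2$, $u''=-2\tr R^3$ and $u[z,z,w,w]=\tr R(z)^2R(w)^2$. We obtain
\[
2\partial_T\Psi=-\sum_k\E\Big[(2uu'+u'')(z_k)\Phi_k+2\sum_lu[z_k,z_k,z_l,z_l]\Phi_{kl}\Big]
=-\sum_k\partial_z\ell_2(z,\Phi_k)\big|_{z=z_k}.
\]
Now express $r'(z_k)$ by Cauchy's formula and insert \eqref{expand} in \eqref{chain}. The terms of orders $1$ and $x_j$ cancel, and \eqref{lind} follows.

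The Schur complement formula shows that $\Psi$ stays continuous when some coordinates tend to zero and are discarded. Consider a path on which $\sum x_j^3=1$ and every moving coordinate satisfies $Tx_j\le18$. By \eqref{lind}, along such a path
\begin{equation}\label{cost}
|d\Psi|\le C\sum_jx_j\,|d(x_j^3)| .
\end{equation}

Fix $0<\varepsilon<1$. As long as $x$ has two coordinates that are at most $\varepsilon$, take the two smallest ones, $x_i\le x_j$, and transfer all of $x_i^3$ to $x_j^3$. In terms of the initial values, $T\le1/x_j+2$ during the move and both coordinates stay below $2x_j$. So \eqref{cost} applies, and $\Psi$ changes by at most $Cx_i^3x_j$. The move increases $\|x\|_4^4$ by at least $x_i^3x_j/3$. All resulting coordinates are at most $2\varepsilon$, so the total increase of $\|x\|_4^4$ is at most $2\varepsilon$. Hence the total change of $\Psi$ is at most $C\varepsilon$.

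At the end, the small coordinates have been replaced by at most $k=\lfloor\varepsilon^{-3}\rfloor+1$ new ones. Pad these with zeros to length $k$, and move their cubes linearly to their average. During this move $T\le1/\varepsilon+4\varepsilon^2k\le9/\varepsilon$, so \eqref{cost} again bounds the change by $C\varepsilon$. Thus
\[
|\Psi(x)-\Psi(x^\varepsilon)|\le C\varepsilon,
\]
where $x^\varepsilon$ consists of the coordinates of $x$ larger than $\varepsilon$, together with $k$ equal coordinates.

If $\varepsilon$ is not one of the $a_j$, then $(x^{(m)})^\varepsilon$ converges in a fixed finite dimension. It follows that $\Psi(x^{(m)})$ converges. Interleaving two sequences shows that the limit depends only on $a$. Lemma~\ref{tight}, (F2) and (F3) now give the convergence statements, and continuity follows by a diagonal argument.
\end{proof}

\begin{lemma}\label{normal}
Every $F_a$ is nondegenerate, and $F_a$ is normal only if $a_1=1$.
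\end{lemma}

\begin{proof}
Suppose that $F_a$ is normal with standard deviation $\nu\ge0$, and put $\gamma=1-\sum a_j^3$. Choose $x=x^{(m)}\to a$ in $\cP_0$, using normalized truncations of $a$ when $\gamma=0$. In the notation of Lemma~\ref{tight},
\[
\lim_m\eta=2\gamma\zeta+\sum_ja_j^2\big(1-(1+\zeta a_j)^{-2}\big).
\]
We have $T\to T_\infty$, where $T_\infty=\sum a_j^2$ if $\gamma=0$, and $T_\infty=\infty$ if $\gamma>0$, because $T\ge\eta$. In both cases $\lim_m\eta$ increases to $T_\infty$ as $\zeta\to\infty$. We first show that
\begin{equation}\label{nu}
\nu^2\ge2T_\infty .
\end{equation}

Fix $0<s<T_\infty$ and $0<\alpha<1$. Write $H(x)=A+\sqrt sG$ with $A=H_{T-s}$, and put $f(w)=w+s\tr(w-A)^{-1}$. In this paragraph, constants may depend on $a$, $s$ and $\alpha$. Take $\zeta$ large in \eqref{good}. For large $m$, with probability at least $0.9$, there is a point $z\in(\lambda_1(A),\lambda_1(A)+C]$ with $f'(z)\ge\alpha$. Let $v$ be a unit top eigenvector of $A$. By convexity of $f$, for every $t>0$,
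\[
e(A+tvv^T,s)\ge\inf_{w>\lambda_1(A)+t}f(w)\ge e(A,s)+\alpha(t-C).
\]
By Lemma~\ref{tight} and $\|\cdot\|_3\le\|\cdot\|_2$, every symmetric $B$ satisfies $|\lambda_1(B+\sqrt sG)-e(B,s)|\le C$ with probability at least $0.9$. We use this for $B=A$ and for $B=A+tvv^T$, together with the tightness of $\lambda_1(H(x))$. It follows that
\[
\PP\big(\lambda_1(H(x)+tvv^T)\ge\alpha t-C\big)\ge\tfrac12 ,
\]
with $C$ independent of $t$ and $m$. Adding $tvv^T$ shifts the standard normal coordinate $g=v^TGv/\sqrt2$ by $t/\sqrt{2s}$. The Neyman--Pearson lemma therefore gives
\[
\PP\big(\lambda_1(H(x))\ge\alpha t-C\big)\ge\PP\big(g\ge t/\sqrt{2s}\big).
\]
Letting $m\to\infty$ and then $t\to\infty$, we get $\nu\ge\alpha\sqrt{2s}$. This proves \eqref{nu}. In particular $\nu>0$, $T_\infty<\infty$ and $\gamma=0$.

Suppose now that $a_2>0$, and let $v$ be the unit top eigenvector of $H(x)$. For a Lipschitz function $h$ of a standard Gaussian vector, the Hermite expansion gives $2\Var h\le\E|\nabla h|^2+|\E\nabla h|^2$. By sign symmetry $\E vv^T$ is diagonal, so
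\[
\Var\lambda_1(H(x))\le T\big(1+\|\E vv^T\|_2^2\big)\le T\big(1+\max_j\E v_j^2\big).
\]
The vector $(\E v_j^2)$ is the gradient of a symmetric convex function of the diagonal means. Hence the maximum is attained at $j=1$. Exchanging the first two diagonal means changes the law by a density that is bounded in $L^2$. By the Cauchy--Schwarz inequality,
\[
\E v_1^2\le C(\E v_2^4)^{1/2}\le C(1-\E v_1^2)^{1/2}.
\]
So $\E v_1^2$ stays away from $1$. Fatou's lemma gives $\nu^2<2T_\infty$, contrary to \eqref{nu}. Thus $a_2=0$ and $a_1=1$.
\end{proof}

The next lemma replaces rectangular white noise by a GOE matrix. For a symmetric $N\times N$ matrix $H$, put
\[
R_z=(s_*+\kappa z-H)^{-1},\qquad v_H(z)=\kappa\big(2(s_*+\kappa z-\omega)-\tr R_z\big).
\]
Then $v_H\in\mathcal N$.

\begin{lemma}\label{chiral}
Assume \eqref{sizes}. There are numbers $\beta=\beta(n)\ge0$ such that, for every test function $\Phi$ and uniformly over $p\times n$ matrices $B$,
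\[
\E\Phi\big(v_{\widehat B+\widehat\Gamma}+\beta z\big)-\E\Phi\big(v_{\widehat B+bJ+G/\sqrt2}\big)=O(s_*^{-2/3}).
\]
\end{lemma}

\begin{proof}
For $0\le\theta\le1$ let
\[
H=\widehat B+\theta bJ+\sqrt{1-\theta}\,\widehat\Gamma+\sqrt{\theta/2}\,G,\qquad
\chi_\theta=(1-\theta)s_*+\theta\omega,\qquad \beta_\theta=\int_\theta^1\frac{2b^2\kappa^2}{\chi_t^2}\,dt .
\]
Take $\beta=\beta_0$, and evaluate all test functions at $u=v_H+\beta_\theta z$. By \eqref{sizes}, we have $\chi_\theta\asymp s_*$, $|b|\le Cs_*$, and $h:=1/(\kappa s_*)\le Cs_*^{-2/3}$. Define
\[
Y(z)=\tr JR_z+2b,\qquad Z(z,w)=\tr JR_zJR_w .
\]
The $\theta$-derivative of $\mathrm{Cov}(H_{ij},H_{kl})$ is $\frac12J_{ii}J_{jj}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Gaussian interpolation therefore gives
\begin{equation}\label{interp}
\begin{split}
\frac{d}{d\theta}\E\Phi={}&\sum_k\E\,\Phi_k\Big(\dot\beta_\theta z_k+\tfrac12Y(z_k)Y'(z_k)+\tfrac12\partial_2Z(z_k,z_k)\Big)\\
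&+\frac12\sum_{k,l}\E\,\Phi_{kl}\,\partial_1\partial_2Z(z_k,z_l).
\end{split}
\end{equation}

We write $V=O_*(\alpha)$ if $\E FV=O(\alpha)$ uniformly in $B$ and $\theta$, for $F$ in any bounded family and $z,w$ in any compact subset of $\CR$. By (F1), this property passes to divided differences. Put $Y_0(z)=2b\kappa z/\chi_\theta$ and $Z_0=2(s_*-\omega)/\chi_\theta$, both of which are $O(1)$. We claim that if $Y(z)$, $Y(z)Y(w)$ and $Z(z,w)$ are all $O_*(\alpha)$ for some $\alpha\ge1$, then
\begin{equation}\label{improve}
Y(z)-Y_0(z),\quad Y(z)Y(w)-Y_0(z)Y_0(w),\quad Z(z,w)-Z_0\quad\text{are all }O_*(h\alpha).
\end{equation}

Let $A=JH+HJ=2\theta bI+\sqrt{\theta/2}\,(JG+GJ)$ and $\tilde z=s_*+\kappa z$. The definition of the resolvent gives
\[
\tilde z\tr JR_z=-2bs_*+\tfrac12\tr AR_z,\qquad
(\tilde z+\tilde w)Z=\tr R_z+\tr R_w+\tr JR_zAR_w .
\]
Multiply these identities by a smooth function $\Psi$ of $H$, with differential $d\Psi$, and integrate by parts in $G$. With $\chi(z)=\tilde z-\frac\theta2\tr R_z$, the result is
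\begin{align}
\E\,\chi(z)Y(z)\Psi&=2b\kappa z\,\E\Psi+\tfrac\theta2\,\E\big[\Psi\tr JR_z^2+d\Psi[JR_z+R_zJ]\big],\label{A}\\
\E\,(\chi(z)+\chi(w))Z\Psi&=\E\,(\tr R_z+\tr R_w)\Psi+\tfrac\theta2\big(I(z,w)+I(w,z)\big),\label{B}
\end{align}
where
\begin{align*}
I(z,w)=\E\Big[&\big(Y(z)\tr JR_zR_w+\tr JR_zJ(R_z+R_w)R_w\big)\Psi\\
&+d\Psi[R_wJR_zJ+JR_zJR_w]\Big].
\end{align*}
Take $\Psi=F$ or $\Psi=FY(w)$ in \eqref{A}, and $\Psi=F$ in \eqref{B}. We have
\[
dF[V]=-\kappa\sum_lF_l\tr R_{z_l}^2V,\qquad dY(w)[V]=\tr JR_wVR_w .
\]
A product of $k+1$ resolvents equals $(-\kappa)^{-k}$ times a divided difference of $R_z$. So every term after the factor $\theta/2$ is $O(1/\kappa)$ times the expectation of a test function multiplied by a divided difference of $Y$, $YY$ or $Z$. These terms are therefore $O(\alpha/\kappa)$.

On the support of $F$ we have $\tr R_z=2(s_*-\omega)+O(1/\kappa)$ and $\chi(z)=\chi_\theta(1+O(h))$. Moreover, $\chi(z)/s_*$ is an affine function of $u(z)$ with bounded coefficients. We may thus replace $F$ by $Fs_*/\chi(z)$ in \eqref{A}, and by $Fs_*/(\chi(z)+\chi(w))$ in \eqref{B}, and still have a bounded family. Dividing by $s_*$ gives the first and third assertions of \eqref{improve}. It also gives $Y(z)Y(w)=2b\kappa z\,Y(w)/\chi(z)+O_*(h\alpha)$, so the second assertion follows from the first.

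The trivial bound $\|R_z\|\le C/\kappa$ allows us to start with $\alpha=s_*^5$. After eight applications of \eqref{improve} we may take $\alpha=1$, and one more application gives errors $O_*(h)$. Since $Z_0$ is constant and $\dot\beta_\theta z+\frac12Y_0(z)Y_0'(z)=0$, the derivative \eqref{interp} is $O(h)$.
\end{proof}

The last preliminary result is a Hilbert--Schmidt version of the crossing estimates of \cite{BBH}.

\begin{lemma}\label{cross}
Let $\Xi_1,\Xi_2$ be independent copies of $\Xi'$. For complex matrices $P_1,\dots,P_4$,
\[
\big|\E\tr P_1\Xi_1P_2\Xi_2P_3\Xi_1P_4\Xi_2\big|\le4K^2\prod_{m=1}^4\|P_m\|_2 .
\]
\end{lemma}

\begin{proof}
Take singular value decompositions $P_m=U_m\diag(t^{(m)})V_m^*$. The expectation equals
\[
\sum_{i,j,k,l}t^{(1)}_it^{(2)}_jt^{(3)}_kt^{(4)}_l\,A_{ij,kl}\,A'_{jk,li},
\]
where $A_{ij,kl}=\E(V_1^*\Xi_1U_2)_{ij}(V_3^*\Xi_1U_4)_{kl}$ and $A'_{jk,li}=\E(V_2^*\Xi_2U_3)_{jk}(V_4^*\Xi_2U_1)_{li}$. By \eqref{Sbound}, the $N^2\times N^2$ matrix $A$ has norm at most $2K$. Hence the matrix $(|A_{ij,kl}|^2)$ has row sums, column sums and norm at most $4K^2$. Therefore
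\[
\sum_{i,j,k,l}t^{(1)}_it^{(2)}_jt^{(3)}_kt^{(4)}_l\,|A_{ij,kl}|^2\le4K^2\prod_m\|P_m\|_2 .
\]
The same bound holds for $A'$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{white}}

In this section we determine the parameters of the random mean $X'$ and then prove the theorems. Let
\[
A'=\widehat{X'}+bJ,\qquad s'=e(A',1/2),
\]
and let $\omega'$ be the minimizer in \eqref{edge}. Let $x'$ be the spectrum of $\frac12(\omega'-A')^{-1}$, and put $\kappa'=\|x'\|_3$ and $a'=x'/\kappa'$. Finally, define $\cR=\cS^\sharp-\cS_0-\cS'$.

\begin{lemma}\label{stable}
Suppose that $\kappa\to0$, and that for $B=Q$ and $B=\rho/\kappa$,
\begin{equation}\label{rem}
\|\cR[B]\|\le C\kappa,\qquad|\tr\rho\,\cR[B]|\le C\kappa^3 .
\end{equation}
Then, in probability,
\begin{equation}\label{close}
\frac{s'-s_*}{\kappa}\to0,\quad \kappa(\omega'-\omega)\to0,\quad \frac{\kappa'}\kappa\to1,\quad a_j'-a_j\to0\ \text{ for each }j .
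\end{equation}
\end{lemma}

\begin{proof}
We switch on the correlated noise gradually. For $0\le t\le1$ put
\begin{gather*}
\Omega_t=Q^{-1}+t(\cS'+\cR)[Q],\qquad D_t=D-t(\cS'+\cR)[\rho]=(1-t)D+\tfrac t2I,\\
L_t=\kappa D_t^{-1/2}\big(\Omega_t-\sqrt t\,\Xi'\big)D_t^{-1/2}.
\end{gather*}
The eigenvalues of $L_0$ are $1/a_j\ge1$. By \eqref{ident}, $L_1=2\kappa(\omega-A')$. Let
\[
\phi(\zeta)=\sum_j\frac{\zeta^2a_j^3}{1+\zeta a_j}.
\]
We first show that, uniformly in $t$ and for $\zeta$ in compact subsets of $\CR$,
\begin{equation}\label{trace}
\E\tr(\zeta+L_t)^{-1}=\frac{\tr D_tQ}{\kappa}-\zeta\,\frac{\tr D_t\rho}{\kappa^2}+\phi(\zeta)+O(\kappa^{2/3}).
\end{equation}

Define
\[
R=\big(\Omega_t+\zeta D_t/\kappa-\sqrt t\,\Xi'\big)^{-1},\quad Q_\zeta=(Q^{-1}+\zeta D/\kappa)^{-1},\quad P=Q-\zeta\rho/\kappa,\quad U=\E R-P .
\]
Then $\tr D_tR=\kappa\tr(\zeta+L_t)^{-1}$ and $\|R\|\le C\kappa$. Diagonalizing $D^{1/2}QD^{1/2}$, we find
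\begin{equation}\label{det}
\|Q_\zeta\|_3\le C\kappa,\qquad\|Q_\zeta-P\|_1\le C\kappa,\qquad\tr D(Q_\zeta-P)=\kappa\phi(\zeta).
\end{equation}
We have $\Omega_t+\zeta D_t/\kappa=Q_\zeta^{-1}+t(\cS'+\cR)[P]$. Integration by parts gives $\E\,\Xi'R=\sqrt t\,\E\,\cS'[R]R$. Consequently,
\begin{equation}\label{master}
U=Q_\zeta-P+tQ_\zeta B\,\E R+tQ_\zeta\mathcal C,
\end{equation}
where $B=\cS'[U]-\cR[P]$ and $\mathcal C=\E\,\cS'[R]R-\cS'[\E R]\,\E R$.

Assume for the moment that $\|U\|_1\le1$. The identity $\im R=-\kappa^{-1}(\im\zeta)RD_tR^*$ gives
\[
\E\|R\|_2^2\le C\kappa\,|\im\tr(P+U)|\le C .
\]
Since $\|R\|_2$ is a $C\kappa^2$-Lipschitz function of a standard Gaussian vector, all its moments are bounded. The Gaussian covariance formula gives
\[
\mathcal C=t\int_0^1\E\big[\Xi_1R\,\Xi_2R\,\Xi_1R^{(s)}\,\Xi_2R^{(s)}\big]\,ds .
\]
Here $\Xi_1,\Xi_2,\Xi_3$ are independent copies of $\Xi'$, and $R^{(s)}$ is $R$ with $\Xi'$ replaced by $s\Xi'+\sqrt{1-s^2}\,\Xi_3$. For $\|V\|\le1$,
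\[
\|R^{(s)}VQ_\zeta\|_2\le\|R^{(s)}\|_6\|Q_\zeta\|_3\le C\kappa^{5/3}\|R^{(s)}\|_2^{1/3}.
\]
Applying Lemma~\ref{cross} to $\tr VQ_\zeta\mathcal C$, we obtain $\|Q_\zeta\mathcal C\|_1\le C\kappa^{5/3}$. Next,
\[
Q_\zeta B\,\E R-QBQ=-\frac\zeta\kappa\big(Q_\zeta DQBQ+Q_\zeta BQDQ\big)+Q_\zeta BU .
\]
By H\"older's inequality, the right side has trace norm at most $C\|B\|(\kappa^2+\kappa\|U\|_1)$. Also $\|B\|\le C(\|U\|_1+\kappa)$. Thus \eqref{master} becomes
\begin{equation}\label{linear}
U-tQ\cS'[U]Q=Q_\zeta-P-tQ\cR[P]Q+\mathcal E,\qquad\|\mathcal E\|_1\le C\big(\kappa^{5/3}+\kappa\|U\|_1^2\big).
\end{equation}

The map $\mathcal L:V\mapsto\cS'[QVQ]$ is completely positive, and for large $n$,
\[
\mathcal L[D]=D-\tfrac12I-\cR[\rho]\le D-\tfrac14I\le\Big(1-\frac1{8K}\Big)D .
\]
Hence $\mathcal L^k$ has norm $\|\mathcal L^k[I]\|\le C(1-1/(8K))^k$ with respect to the operator norm. By duality, the left side of \eqref{linear} has trace norm at least $c\|U\|_1$. So $\|U\|_1\le1$ implies $\|U\|_1\le C\kappa$. At $t=0$ we have $U=Q_\zeta-P$, and $U$ is continuous in $t$. Therefore $\|U\|_1\le C\kappa$ for all $t$.

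Now multiply \eqref{linear} by $D$ and take the trace. The left side becomes
\[
\tr\big(D-t\cS'[\rho]\big)U=\tr D_tU+O(\kappa^3).
\]
By \eqref{rem} and \eqref{det}, the right side becomes $\kappa\phi(\zeta)+O(\kappa^{5/3})$. This proves \eqref{trace}.

Next we locate the eigenvalues $l_j$ of $L_t$. The function $\phi$ differs from $\sum_j(\zeta+1/a_j)^{-1}$ by an affine function. Taking the divided difference of \eqref{trace} at $\zeta,\zeta,\bar\zeta,\bar\zeta$, we get
\begin{equation}\label{four}
\E\sum_j|\zeta+l_j|^{-4}=\sum_j|\zeta+1/a_j|^{-4}+o(1).
\end{equation}
At $\zeta=\ii/4$ the right side is at most $2$. So, for each $t$, the probability that $L_t$ has an eigenvalue in $[-\frac14,\frac14]$ is at most $1/32$. By the Gaussian Poincar\'e inequality, the smallest eigenvalue of $L_t$ has variance $O(\kappa^2)$. For large $n$, its mean therefore cannot lie in $[-\frac15,\frac15]$. This mean is continuous in $t$ and is at least $1$ at $t=0$. It follows that
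\begin{equation}\label{pos}
\PP(L_1\ge I/6)\to1 .
\end{equation}

From now on let $t=1$. With $w=\omega+\zeta/(2\kappa)$, put
\[
f(\zeta)=\frac1\kappa\Big(w+\tfrac12\tr(w-A')^{-1}-s_*\Big)=\tr(\zeta+L_1)^{-1}-\frac{\tr Q}{2\kappa}+\frac{\zeta}{2\kappa^2}.
\]
The Poincar\'e inequality and \eqref{four} give $\Var f(\zeta)\le C\kappa^2$. By \eqref{trace} and analyticity, $f-\phi\to0$ in probability, locally uniformly on $\CR$.

On the event in \eqref{pos}, the terms of $f''(1+\ii/10)=2\sum_j(1+\ii/10+l_j)^{-3}$ have arguments in $[-0.3,0]$. Hence $\sum_jl_j^{-3}\le C$ with probability tending to one. On that event $f''$, and then $f$, is locally bounded on $\mathbb C\setminus(-\infty,-1/6]$. By Vitali's theorem, $f-\phi\to0$ locally uniformly on this domain as well.

We have $\phi(0)=\phi'(0)=0$, and $\phi''\ge c$ on a fixed real neighbourhood of zero. So the minimizer $\zeta'=2\kappa(\omega'-\omega)$ of the convex function $f$ tends to zero, and so does $f(\zeta')=(s'-s_*)/\kappa$. The numbers $x_j'/\kappa$ are the numbers $1/(\zeta'+l_j)$. Therefore, for each $k\ge3$,
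\[
\sum_j\Big(\frac{x'_j}\kappa\Big)^k=\frac{(-1)^{k-1}}{(k-1)!}f^{(k-1)}(\zeta')=\sum_ja_j^k+o(1).
\]
The case $k=3$ gives $\kappa'/\kappa\to1$. The power sums with $k\ge4$ are continuous on the compact set $\cP$ and separate its points, so $a_j'-a_j\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{par}, $\kappa^3\le C\|Q\|\to0$. Here $\cR=\cT$, which is a contraction in every Schatten norm. Since $\|Q\|_3+\|\rho/\kappa\|_3\le C\kappa$ and $\|\rho\|_{3/2}\le C\kappa^2$, condition \eqref{rem} holds.

By compactness of $\cP$ and continuity of $F$, it suffices to consider subsequences along which $a\to a^\infty\in\cP$ and \eqref{close} holds almost surely. We condition on the matrices $X'$.

The spectrum of $H=A'+G/\sqrt2$ has the law of the spectrum of $s'+\kappa'H(a')$. Comparing the definitions of $v_H$ and $u_{a'}$, we have, in law,
\[
v_H(z)=\frac{\kappa}{\kappa'}\,u_{a'}\Big(\frac{s_*-s'+\kappa z}{\kappa'}\Big)+2\kappa(\omega'-\omega).
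\]
By \eqref{close} and Lemma~\ref{limit}, $v_H\to u_{a^\infty}$ in law. Since $s_*\to\infty$, Lemma~\ref{chiral} and (F2) give
\begin{equation}\label{conv}
v_{\widehat X}+\beta z\longrightarrow u_{a^\infty}\quad\text{in law}.
\end{equation}

To apply (F3), we need an upper bound for $s_1(X)$. We use the comparison of \cite{G}. Let $g\in\mathbb R$ and $\mathbf g\in\mathbb R^N$ be standard Gaussian and independent of everything else. Let $\mathbf w=(\mathbf u,\mathbf v)$ range over pairs of unit vectors in $\mathbb R^p\times\mathbb R^n$. The processes $\mathbf u^T\Gamma\mathbf v+g$ and $\mathbf g^T\mathbf w$ have equal variances, and the first has the larger covariances. Also,
\[
\mathbf u^TX'\mathbf v=\omega'-\tfrac12\mathbf w^T(\omega'-A')\mathbf w .
\]
By Slepian's inequality, $s_1(X)+g$ is stochastically dominated by
\[
\max_{\mathbf w}\big(\mathbf u^TX'\mathbf v+\mathbf g^T\mathbf w\big)\le\omega'+\tfrac12\mathbf g^T(\omega'-A')^{-1}\mathbf g .
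\]
With $\theta=1/(4\kappa')$, this gives
\[
e^{\theta^2/2}\,\E e^{\theta s_1(X)}\le e^{\theta\omega'}\prod_j(1-2\theta x_j')^{-1/2}.
\]
Since $\omega'+\sum x_j'=s'$ and $\sum x_j'^2=1/2$, the terms of order $\theta^2$ cancel, and
\[
\log\E e^{\theta(s_1(X)-s')}\le\sum_{k\ge3}\frac{(2\theta\kappa')^k}{2k}\le1 .
\]
So $(s_1(X)-s_*)/\kappa$ is bounded above in probability. By \eqref{conv} and (F3), its conditional law converges to $F_{a^\infty}$, and hence so does its unconditional law. As $n\lambda_1(W)=s_1(X)^2$ and $\kappa/s_*\to0$, the variable $\xi_n$ has the same limit. This proves the first assertion.

If $a_1\to0$, the limit is $F_0=TW_1$. If $a_1\to1$, it is the normal law $F_{(1,0,\dots)}$. Conversely, suppose that $\lambda_1(W)$ is asymptotically normal. Every subsequential limit $F_{a^\infty}$ is nondegenerate by Lemma~\ref{normal}, so it is normal by the convergence of types theorem. The same lemma gives $a_1^\infty=1$. Therefore $a_1\to1$.
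\end{proof}

\begin{proof}[Proof of Theorem~\ref{white}]
After its first paragraph, the preceding proof used only Section~2 and \eqref{close}. It therefore suffices to verify \eqref{close}.

In case (i) we have $X'=M$ and $D=I/2$. By \eqref{dyson} and \eqref{ident}, $Q=(\omega-A')^{-1}$ and $\tr Q^2=2$. Hence $(s',\omega',\kappa',a')=(s_*,\omega,\kappa,a)$.

In case (ii), write $Q=(\Omega-\widehat M)^{-1}$ with $\Omega=\diag(w_1I_p,w_2I_n)$, and let $r$ be the rank of $M$. Since $\rho=\sigma^2Q^2/2$, both diagonal blocks of $Q^2$ have trace $\sigma^{-2}$. This implies $w_1\ge\sigma\sqrt p$ and $w_2\ge\sigma\sqrt n$. The singular vectors of $M$ span an invariant subspace of dimension $2r$, and $Q=\Omega^{-1}$ on its orthogonal complement.

Along a subsequence, one of two things happens. If $w_1w_2/(\sigma^2\sqrt{pn})\to1$, the eigenvalues $1/w_1$ and $1/w_2$ account for all but $o(1)$ of $\tr Q^2$, so $\|Q\|\to0$. Otherwise $\|M\|\le(1-c)\sqrt{w_1w_2}$, and then $\|Q\|\le C/\min(w_1,w_2)\to0$. Thus $\kappa\to0$.

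Now $\cR=\cT+\Delta$, where $\Delta=\sigma^2\cS_0-\cS$. The map $\Delta$ is self-adjoint and satisfies $\|\Delta[B]\|\le C\|B\|_1$. By the assumptions on $\overline X$, it annihilates $I$ and $J$. Each of $Q$ and $\rho/\kappa$ is a linear combination of $I$ and $J$, plus a matrix of rank at most $2r$ and norm $O(\kappa)$. Therefore $\Delta$ satisfies both bounds in \eqref{rem}. So does $\cT$, as before, and Lemma~\ref{stable} gives \eqref{close}.
\end{proof}

\end{document}
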